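\documentclass[12pt,english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Uniqueness of the optimal inventory path under diffusion demand and general ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An $(s,S)$ policy is known to be average-cost optimal when demand is an inventory-dependent diffusion and the ordering cost is subadditive and lower semicontinuous. We ask whether all optimal policies, started from any levels and exposed to the same noise, produce the same inventory path in long-run average. For smooth bounded coefficients, with a positive nondecreasing drift and a nondegenerate volatility, this holds if and only if the optimal pair $(s,S)$ is unique, the coefficients avoid a periodicity condition, and an explicit integral is nonpositive. Nearly optimal policies then stay close to that path. The path is never unique for Brownian demand, and uniqueness can fail for all cost functions when the volatility increases with the inventory. When the volatility is constant, the drift is not constant above $S$, and the optimal pair is unique with quadratic growth, the truncated mean square distance from the path is at most a constant times the square root of the excess cost. This order is attained.
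\end{abstract}

\section{Introduction}

This paper takes up the inventory model of Wei and Yao \cite{WY}, in which demand is a diffusion whose coefficients depend on the inventory level, and the cost of an order may be a discontinuous function of its size. They proved that an $(s,S)$ policy minimizes the long-run average cost. Earlier, He et al.\ \cite{HYZ} had treated Brownian demand with quantity-dependent setup costs, and Helmes et al.\ \cite{HSZ17,HSZ18} had treated diffusion demand with continuous ordering costs. These results identify the optimal cost and one policy that attains it. The comparison theorem of \cite{WY} runs two policies on one Brownian path and compares them through the monotonicity of the demand drift. This suggests a further question: \emph{is the optimal inventory path unique?} In other words, must two well-run stores that face the same demand shocks end up holding the same stock at the same time?

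We answer this question with a necessary and sufficient condition (Theorem \ref{thm:main}), under the assumptions of \cite{WY} and additional smoothness of the coefficients. The result covers all admissible policies, and the condition is computed from the coefficients and the optimal pair $(s^\star,S^\star)$. For constant volatility and a unique optimal pair, it says that the path is unique exactly when the drift is not constant on $[s^\star,\infty)$. For constant volatility, and under two nondegeneracy conditions, we also find the sharp order of the distance between a nearly optimal policy and the optimal path (Theorem \ref{thm:rate}).

The results can be understood as follows. Under Brownian demand, two stores using the same $(s,S)$ policy keep their initial difference, modulo $S-s$, forever. This is the mechanism behind the neutrality result of Caplin and Spulber \cite{CS}. If the drift increases with the inventory, the fuller store sells faster, and the gap shrinks between orders. An order, however, turns a gap $G$ into $\abs{S-s-G}$, so small gaps become large again, and the dynamics is not a contraction. A volatility that depends on the inventory can also pull the stores apart. Our criterion measures the net effect over a cycle.

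Statements of this type are called pathwise turnpike theorems; see Marimon \cite{Mar} for stochastic growth models, and Sun et al.\ \cite{SWY} and Schie{\ss}l et al.\ \cite{SOFBG} for linear-quadratic control. In \cite{SOFBG}, a dissipation inequality bounds the mean square distance linearly in the excess cost. Theorem \ref{thm:rate} also rests on a dissipation inequality, but here the correct order is the square root. The use of a Lyapunov exponent, and of logarithms and powers of the distance, to decide whether two trajectories merge comes from the theory of smooth stochastic flows \cite{BS,Bax}. Teramae and Tanaka \cite{TT} computed the exponent for smooth oscillators under weak common noise, and observed that integrate-and-fire neurons, which reset as an $(s,S)$ inventory does, fall outside their class. Dou et al.\ \cite{DCLX} give an exponent for a neuron whose noise enters through an input current. In our model the flow is discontinuous and can bring distant states together in a single order, so the smooth theory does not apply. Lemma \ref{lem:small} supplies the estimate that controls this effect.

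Section \ref{sec:model} gives the model and the results. Section \ref{sec:two} studies two stores that both use the $(s^\star,S^\star)$ policy, and Section \ref{sec:main} passes to arbitrary policies. Section \ref{sec:rate} proves the square-root bound, and Section \ref{sec:end} has closing comments. The lemmas are proved in the appendices.

\section{Problem Formulation and Main Results}
\label{sec:model}

\subsection{Diffusion Inventory Model}

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. An \emph{admissible policy} consists of stopping times $0\le\tau_1<\tau_2<\cdots$, finitely many in each bounded interval, and $\mathcal F_{\tau_n}$-measurable order sizes $\xi_n>0$. With $Q(t)=\sum_{\tau_n\le t}\xi_n$, the inventory started from $Z(0-)=x$ solves
\[
Z(t)=x-D(t)+Q(t),\qquad D(t)=\int_0^t\mu(Z(u))\dd u+\int_0^t\sigma(Z(u))\dd B(u).
\]
Its average cost is
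\[
\mathcal C(x,Q)=\limsup_{t\to\infty}\frac1t\E\Big[\int_0^th(Z(u))\dd u+\sum_{\tau_n\le t}c(\xi_n)\Big].
\]
The following assumptions hold throughout. Only Assumption \ref{as:coef}$(b)$ goes beyond \cite{WY}.

\begin{assumption}\label{as:coef}
$(a)$ $\mu$ is nondecreasing, with $\underline\mu=\inf\mu>0$ and $\bar\mu=\sup\mu<\infty$, and $\sigma$ lies between two positive constants. $(b)$ $\mu'$, $\sigma'$ and $\sigma''$ exist and are bounded and Lipschitz.
\end{assumption}

\begin{assumption}\label{as:c}
$c:\mathbb R_+\to\mathbb R_+$ is subadditive and lower semicontinuous, $c(0)=0$, and $c(0+)>0$.
\end{assumption}

\begin{assumption}\label{as:h}
$h$ is convex and of polynomial growth, vanishes at $0$, and is positive and continuously differentiable elsewhere.
\end{assumption}

By subadditivity, nothing is lost by excluding simultaneous orders. We write $C$, $b$ and $\gamma$ for positive constants that may change from line to line.

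For a continuous $f$ of polynomial growth, define
\[
\mathcal Kf(z)=\int_z^\infty\frac{f(y)}{\mu(y)}\,p_z(y)\dd y,\qquad
p_z(y)=\frac{2\mu(y)}{\sigma^2(y)}\exp\Big(-\int_z^y\frac{2\mu(v)}{\sigma^2(v)}\dd v\Big).
\]
Here $p_z$ is a probability density on $[z,\infty)$, and
\begin{equation}\label{eq:K}
\tfrac12\sigma^2(\mathcal Kf)'-\mu\,\mathcal Kf+f=0.
\end{equation}
The expected integral of $f(Z)$ while the inventory falls from $S$ to $s$ without orders is $\int_s^S\mathcal Kf$; see \cite[Proposition 2.6]{HSZ17}. With $g=\mathcal Kh$ and $\ell=\mathcal K1$, the $(s,S)$ policy therefore costs
\[
\alpha(s,S)=\frac{\int_s^Sg(z)\dd z+c(S-s)}{\int_s^S\ell(z)\dd z}
\]
from every initial level. By \cite[Lemma 1 and Theorem 1]{WY}, $\alpha$ attains its minimum $\alpha^\star$ over $s<S$, and $\mathcal C(x,Q)\ge\alpha^\star$ for all $x$ and all admissible $Q$.

\subsection{Main Results}

Fix a minimizer $(s^\star,S^\star)$. Let $Z^\star$ be the inventory under the $(s^\star,S^\star)$ policy, started from $S^\star$ and driven by the same $B$ as $Z$. We measure the distance of a policy from this path by
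\[
\mathcal D(x,Q)=\limsup_{t\to\infty}\frac1t\E\int_0^tj\big(Z(u),Z^\star(u)\big)\dd u,\qquad j(z,z')=\abs{z-z'}^2\wedge1.
\]
Define $\phi$, $q$ and $m$ by
\[
\phi(z)=\int_{s^\star}^z\frac{\mathrm dv}{\sigma(v)},\qquad q=\phi(S^\star),\qquad m(\phi(z))=\frac{\mu(z)}{\sigma(z)}+\frac{\sigma'(z)}2 .
\]
We call the model \emph{resonant} if, for some integer $n\ge2$, $m(y+q/n)=m(y)$ for all $y\ge0$. Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda=\int_{s^\star}^{S^\star}\mathcal K\Big(\frac{\mu\sigma'}{\sigma}-\mu'-\frac{\sigma\sigma''}2\Big)(z)\dd z .
\end{equation}
The function in parentheses is $-m'\circ\phi$. We shall see that $\Lambda$ is the mean growth, over one cycle, of the logarithm of a small gap.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:coef}--\ref{as:h}, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $\eta>0$ there is $\varepsilon>0$ such that $\mathcal D(x,Q)\le\eta$ for all $x$ and all admissible $Q$ with $\mathcal C(x,Q)\le\alpha^\star+\varepsilon$.
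\item $\mathcal D(x,Q)=0$ for all $x$ and all admissible $Q$ with $\mathcal C(x,Q)=\alpha^\star$.
\item The minimizer of $\alpha$ is unique, the model is not resonant, and $\Lambda\le0$.
\end{enumerate}
\end{theorem}

When these conditions hold, we say that \emph{the optimal path is unique}. The next lemma often settles the last two parts of (iii).

\begin{lemma}\label{lem:ell}
We have $1/\bar\mu\le\ell\le1/\underline\mu$ and $\ell'\le0$, with $\ell'(z)<0$ exactly when $\mu(z)<\bar\mu$. Moreover,
\[
\Lambda\le\log\frac{\sigma(S^\star)\ell(S^\star)}{\sigma(s^\star)\ell(s^\star)},
\]
and the right side is zero if the model is resonant.
\end{lemma}

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as:coef}--\ref{as:h} hold.
\begin{enumerate}[(a)]
\item If the minimizer of $\alpha$ is unique, $\mu(s^\star)<\bar\mu$ and $\sigma(S^\star)\le\sigma(s^\star)$, then the optimal path is unique.
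\item If $\sigma$ is constant and $\mu(s^\star)=\bar\mu$, as for Brownian demand, then it is not unique.
\item If $\mu\equiv2$ and $\sigma(z)=2+\tanh z$, then $\Lambda>0$ and the optimal path is not unique, whatever $c$ and $h$ are.
\end{enumerate}
\end{corollary}

\begin{proof}
In $(a)$, the logarithm in Lemma \ref{lem:ell} is negative. In $(b)$, $m$ is constant on $[0,\infty)$. In $(c)$, $(\mu/\sigma+\sigma'/2)'=-\sigma'(2/\sigma^2+\tanh z)$, which is negative because $u(2-u)^2<2$ on $[0,1]$. Hence $m'<0$ and $\Lambda>0$.
\end{proof}

Our second result makes statement (i) quantitative.

\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{as:coef}--\ref{as:h} hold, $\sigma$ is constant, and $\mu(S^\star)<\bar\mu$. Suppose also that the minimizer of $\alpha$ is unique and that, in a neighborhood of it,
\begin{equation}\label{eq:growth}
\alpha(s,S)-\alpha^\star\ge b\,\big(\abs{s-s^\star}+\abs{S-S^\star}\big)^2
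\end{equation}
for some $b>0$. Then there is a constant $C$ such that
\[
\mathcal D(x,Q)\le C\sqrt{\mathcal C(x,Q)-\alpha^\star}\qquad\text{for all $x$ and all admissible $Q$.}
\]
The order is sharp: there is a sequence $(x_n,Q_n)$ with $0<\mathcal C(x_n,Q_n)-\alpha^\star\to0$ along which the reverse inequality holds with another positive constant.
\end{theorem}

\begin{remark}\rm
Uniqueness of the minimizer and \eqref{eq:growth} are generic, however irregular $c$ is. If $\mu<\bar\mu$ everywhere, both hold for the cost $c(\xi)+\lambda_01_{\{\xi>0\}}+\lambda_1\xi$ for almost every $\lambda=(\lambda_0,\lambda_1)\in(0,\infty)^2$. Indeed, the new objective is $\alpha_\lambda=\alpha+\lambda\cdot v$, where $v(s,S)=(1,S-s)/\int_s^S\ell$. Since $\ell'<0$, the map $v$ is injective with a nonsingular Jacobian. The function $A(\lambda)=\min\alpha_\lambda$ is concave, so by Alexandrov's theorem it has a second-order expansion at almost every $\lambda$. At such a point every minimizer has $v=\nabla A(\lambda)$, which gives uniqueness. Also $\alpha_\lambda+\delta\cdot v\ge A(\lambda)+\delta\cdot\nabla A(\lambda)-C\abs\delta^2$ for small $\delta$. Taking $\delta=(\nabla A(\lambda)-v)/(2C)$ gives \eqref{eq:growth}.
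\end{remark}

\section{Uniqueness of the Path under the $(s^\star,S^\star)$ Policy}
\label{sec:two}

This section compares two inventories that use the $(s^\star,S^\star)$ policy from different initial levels. We reduce the pair to a one-dimensional Markov chain and estimate one step of it. Proposition \ref{prop:apart} then treats $\Lambda>0$, and Proposition \ref{prop:merge} treats $\Lambda\le0$.

We work in the coordinate $y=\phi(z)$, which changes distances by bounded factors. By It\^o's formula, an inventory without orders becomes a solution of
\[
\mathrm dX=-m(X)\dd t-\mathrm dB,
\]
which we call a \emph{free path}. A \emph{store} follows this equation on $(0,\infty)$ and jumps to $q$ whenever it reaches $0$. All paths are driven by the same $B$. Let $M\ge1$ bound $\abs m$, $\abs{m'}$ and the Lipschitz constant of $m'$. The gap $G$ between two free paths satisfies
\begin{equation}\label{eq:gap}
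G(t)=G(0)\exp\Big(-\int_0^t\overline{m'}(u)\dd u\Big),\qquad e^{-Mt}G(0)\le G(t)\le e^{Mt}G(0),
\end{equation}
where $\overline{m'}(u)$ is the average of $m'$ between the two positions at time $u$. We use three standard estimates.
\begin{enumerate}
\item[(E1)] A free path from a level in $(0,3q/2]$ stays positive up to time $t$ with probability at most $Ce^{-bt}$.
\item[(E2)] The time $T_a$ that a free path takes to fall by $a$ satisfies $\PP(T_a>t)\le Ca/\sqrt t$ for $t\le1$, and $\PP(T_a\in J)\le C\abs J^{1/2}/a$ for intervals $J\subset[0,1]$.
\item[(E3)] From any initial level, the expected number of orders of a store in $[0,t]$ is at most $C(1+t)$. For $a\le q$, its expected time in $(0,a]$ during $[0,t]$ is at most $Ca(1+t)$.
\end{enumerate}
Estimate (E1) is the exponential martingale inequality in the original coordinate. The first part of (E2) follows by comparison with a Brownian motion with drift $M$. The second follows from Girsanov's theorem and the Cauchy--Schwarz inequality, since the Brownian passage time has density at most $C/a^2$. Estimate (E3) follows from renewal theory and It\^o's formula for $((a-y)^+)^2$.

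Take two stores at different levels. An order time of either store is an \emph{epoch} if the other store is then at a level at most $3q/2$. That level is the \emph{mark} of the epoch. Just after an epoch with mark $y$, the stores are at $q$ and $y$, so the marks $y_0,y_1,\ldots$ form a Markov chain. The mark $q$ means that the stores have merged. Put
\[
I=(0,3q/2]\setminus\{q\},\qquad d(y)=\min(y,\abs{y-q})\le q/2,
\]
and write $\PP_y$ for the law when the stores start at $q$ and $y\in I$.

Under $\PP_y$, let $Y$ be the store started at $y\wedge q$, let $X$ be the free path started at $y\vee q$, and let $\theta$ be the next epoch. An order of $Y$ that is not an epoch leaves $X-Y>q/2$. So until $\theta$ the upper store equals $X$ and stays above $Y$. Hence $\theta$ is an order time of $Y$, it precedes the time at which $X$ reaches $0$, and $y_1=X(\theta)$.

The first lemma says that one step rarely brings the stores very close together.

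\begin{lemma}\label{lem:small}
There are $C,\gamma>0$ such that $\PP_y(d(y_1)\le r^{21})\le Cr^\gamma$ for all $y\in I$ and $0<r\le d(y)$. In particular, the chain stays in $I$ almost surely.
\end{lemma}

The second describes a step when $d(y)$ is small. Let $X^q$ be the free path from $q$, let $\tau$ be the time at which it reaches $0$, and put
\[
\zeta=-\int_0^\tau m'(X^q(t))\dd t,\qquad U(y)=-\log d(y)+\frac\Lambda2\,1_{\{y<q/2\}}.
\]
By \eqref{eq:Lambda}, $\E\zeta=\Lambda$.

\begin{lemma}\label{lem:step}
As $y\to q$, $y_1/d(y)\to e^\zeta$ in probability. As $y\to0$, $\abs{y_1-q}/d(y)\to1$ in probability. There are $C,\gamma>0$ such that, for all $y\in I$,
\begin{equation}\label{eq:drift}
\E_y\abs{U(y_1)-U(y)}\le C\qquad\text{and}\qquad\Big|\E_yU(y_1)-U(y)+\frac\Lambda2\Big|\le Cd(y)^\gamma .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:apart}
If $\Lambda>0$, then two stores $Y,Y'$ started at $q$ and at $y\in I$ satisfy
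\[
\liminf_{t\to\infty}\frac1t\E\int_0^tj\big(Y(u),Y'(u)\big)\dd u>0 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:apart}]
By \eqref{eq:drift}, there is $\delta>0$ such that
\[
\E_yU(y_1)-U(y)\le-\Lambda/4+C1_{\{d(y)\ge\delta\}}\qquad\text{on }I.
\]
Let $0=\theta_0<\theta_1<\cdots$ be the epochs, and let $n_t=\min\{n:\theta_n>t\}$. By (E3), $\E n_t<\infty$. By (E1), the times between epochs have bounded conditional means, so $\E n_t\ge bt$. Since $U$ is bounded below, optional stopping at $n_t$ gives
\[
\E\,\#\{n:\theta_n\le t,\ d(y_n)\ge\delta\}\ge bt-C .
\]
After an epoch with $d(y_n)\ge\delta$, both levels and their gap are at least $\delta$. With conditional probability bounded away from zero, neither store orders in the next unit of time, and the gap then remains at least $\delta e^{-M}$. These order-free unit intervals are disjoint, which proves the claim.
\end{proof}

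\begin{proposition}\label{prop:merge}
If the model is not resonant and $\Lambda\le0$, then every invariant probability measure of the pair of stores on $(0,\infty)^2$ is carried by the diagonal.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:merge}]
Suppose not. The diagonal is absorbing, so the off-diagonal part of an invariant measure is again invariant. Thus there is a stationary pair of stores that never meet. Let $\pi(A)$ be its expected number of epochs in $(0,1]$ with mark in $A\subset I$. The measure $\pi$ is nonzero, and it is finite by (E3). Let $P$ be the kernel of the chain. Then $t\,\pi P(A)$ is the expected number of epochs in $(0,t]$ whose successor has its mark in $A$. This differs from $t\,\pi(A)$ by at most one, so $\pi P=\pi$.

\emph{Step 1: an invariant measure with compact support in $I$.} We first find a function $\tilde U$, with $\tilde U-U$ bounded, such that $P\tilde U\ge\tilde U$ wherever $d$ is small. If $\Lambda<0$, we can take $\tilde U=U$ by \eqref{eq:drift}.

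Let $\Lambda=0$. As the model is not resonant, $m'(v)\ne0$ for some $v>0$. With positive probability, $X^q$ moves quickly to $v$, stays near $v$ for a long time, and then moves quickly to $0$. Hence $\zeta$ is not almost surely zero. Fix $0<p<\gamma$, with $\gamma$ from \eqref{eq:drift}. By Jensen's inequality, there is $\kappa_0\in(0,1)$ with $\kappa_0\E e^{p\zeta}>1$. Let $W(y)=\kappa_0d(y)^p$ for $y<q/2$, and $W(y)=d(y)^p$ otherwise. Lemma \ref{lem:step} and Fatou's lemma give
\[
\liminf_{y\to q}\frac{PW(y)}{d(y)^p}\ge\kappa_0\E e^{p\zeta}>1,\qquad\liminf_{y\to0}\frac{PW(y)}{d(y)^p}\ge1>\kappa_0 .
\]
So $PW-W\ge bd^p$ where $d$ is small. This dominates the error in \eqref{eq:drift}, and we take $\tilde U=U+W$.

For large $K$, the set $\{\tilde U\le K\}$ has positive measure, and $V=(\tilde U-K)^+$ satisfies $PV\ge V$ on all of $I$. With initial measure $\pi$, the variable $V(y_1)\wedge n-V(y_0)\wedge n$ has integral zero. It is dominated by $\abs{\tilde U(y_1)-\tilde U(y_0)}$, which is integrable by \eqref{eq:drift}. Letting $n\to\infty$ gives $PV=V$ almost everywhere. The chain therefore does not leave $\{\tilde U\le K\}$, and the restriction of $\pi$ to this set is invariant. Its support $\Sigma$ is a nonempty compact subset of $I$.

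\emph{Step 2: such a measure forces resonance.} For $v>0$, let $\varphi^v_t$ be the flow of $\dot G=m(v)-m(v+G)$. Before the first order, the gap solves $\dot G=m(Y)-m(Y+G)$. By Girsanov's theorem, with positive probability $Y$ moves quickly to $v$, stays near $v$ for a time $t$, and then moves quickly to $0$. So $\varphi^v_t(\abs{y-q})$ lies in the support of $P(y,\cdot)$ whenever it is less than $3q/2$. That support is contained in $\Sigma$ for a dense set of $y\in\Sigma$. By continuity,
\begin{equation}\label{eq:support}
y\in\Sigma,\quad t\ge0,\quad\varphi^v_t(\abs{y-q})<3q/2\qquad\Longrightarrow\qquad\varphi^v_t(\abs{y-q})\in\Sigma .
\end{equation}
Let $a=\min\Sigma>0$. With $t=0$, \eqref{eq:support} shows that $\Sigma$ misses $(q-a,q+a)$, that $a\le q/2$, and that $q-a\in\Sigma$. Applying it to $y=q-a$ and to $y=a$ with small $t$, we get $\varphi^v_t(a)\ge a$ and $\varphi^v_t(q-a)\le q-a$. Hence
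\[
m(v+a)\le m(v)\le m(v+q-a)\qquad\text{for all }v>0 .
\]
Choose positive integers $i_n,k_n$ with $\delta_n=i_na-k_n(q-a)\to0$. For $v>0$ and large $n$,
\[
m(v+\delta_n)\le m(v+\delta_n+q-a)\le m(v+i_na)\le m(v+a)\le m(v).
\]
Letting $n\to\infty$ shows that $m$ has the periods $a$ and $q-a$ on $[0,\infty)$. The periods of its periodic extension form a closed group that contains $q$ and $a\notin q\mathbb Z$. This group contains $q/n$ for some $n\ge2$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

To pass to arbitrary policies, we charge the excess cost to individual orders. For an order from level $z_1$ to level $z_2>z_1$, write
\[
\xi=z_2-z_1,\qquad\rho=\abs{z_1-s^\star}+\abs{z_2-S^\star},\qquad R_k=c(\xi)+\int_{z_1}^{z_2}\big(w(z)\wedge k\big)\dd z,
\]
where $w=g-\alpha^\star\ell$. Without the truncation at $k$, this is the loss per cycle used by Helmes et al.\ \cite[Section 4]{HSZ18}. For a given policy and a function $f(z_1,z_2)\ge0$, put
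\[
\langle f\rangle=\limsup_{t\to\infty}\frac1t\E\sum_{\tau_n\le t}f\big(Z(\tau_n-),Z(\tau_n)\big),\qquad
\mathcal O(z)=\limsup_{t\to\infty}\frac1t\E\int_0^t1_{\{Z(u)\le z\}}\dd u .
\]

\begin{lemma}\label{lem:regret}
Suppose the minimizer of $\alpha$ is unique. There is $k_0$ such that the following hold for $k\ge k_0$, with constants independent of $k$, $x$ and $Q$.
\begin{enumerate}[(a)]
\item $w(z)\ge b\abs z-C$ and $R_k\ge0$. If $\rho\le1$, then $R_k=(\alpha(z_1,z_2)-\alpha^\star)\int_{z_1}^{z_2}\ell$. For every $\eta>0$ there is $b_\eta>0$ such that $R_k\ge b_\eta(1+\xi)$ when $\rho\ge\eta$.
\item If $\varepsilon=\mathcal C(x,Q)-\alpha^\star\le1$, then $\E\abs{Z(t)}=o(t)$ and, for all $\eta>0$,
\[
\langle R_k\rangle\le\varepsilon,\qquad\langle1\rangle\le C,\qquad\mathcal O(s^\star+\eta)\le C(\eta+\varepsilon/b_\eta),\qquad\mathcal O(s^\star-1)\le C\varepsilon .
\]
\end{enumerate}
\end{lemma}

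\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Under an $(s,S)$ policy, a bounded Lipschitz function $f$ has long-run average $\int_s^S\mathcal Kf/\int_s^S\ell$. This is its integral against a density proportional to
\[
\frac{\big(\mathcal S(y\wedge S)-\mathcal S(s)\big)^+}{\sigma^2(y)\mathcal S'(y)},\qquad\text{where }\mathcal S'(y)=\exp\Big(\int_0^y\frac{2\mu}{\sigma^2}\Big).
\]
The density determines $s$ and $S$. A second minimizer would therefore give an optimal policy with $\mathcal D>0$.

If the model is resonant with period $q/n$, start one store at $q/n$ and one at $q$. Their difference is constant between orders and changes by $\pm q$ at an order. Its absolute value never falls below $q/n$, so again an optimal policy has $\mathcal D>0$. If $\Lambda>0$, Proposition \ref{prop:apart} gives the same conclusion.

\emph{(iii) implies (i).} Suppose that $\varepsilon_n=\mathcal C(x_n,Q_n)-\alpha^\star\to0$ while $\mathcal D(x_n,Q_n)>\eta_0>0$. Let $Z_n$ be the inventories, $Y_n=\phi(Z_n)$ and $Y^\star=\phi(Z^\star)$. Choose $\eta_n\to0$ with $\varepsilon_n/b_{\eta_n}\to0$. By Lemma \ref{lem:regret}, the long-run rate of orders of $Q_n$ with $\rho\ge\eta_n$ tends to zero.

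Let $u_n$ be uniform on $[0,t_n]$ and independent of everything else. By Lemma \ref{lem:regret}, we can choose $t_n\to\infty$ so that the following hold.
\begin{itemize}
\item $\E j(Z_n(u_n),Z^\star(u_n))>\eta_0$, and $\E h(Z_n(u_n))$ is bounded.
\item $\limsup_n\PP(Z_n(u_n)\le s^\star+\eta)\le C\eta$ for $\eta=1,1/2,1/3,\ldots$
\item For each fixed $t$, the probability that $Q_n$ places an order with $\rho\ge\eta_n$ in $(u_n,u_n+t]$ tends to zero.
\end{itemize}
The bounds on $h$ and on low levels hold for $Z^\star$ too. Along a subsequence, the law of $(Y_n(u_n),Y^\star(u_n))$ thus converges to a probability measure $\nu$ on $(0,\infty)^2$ that is not carried by the diagonal. We show that $\nu$ is invariant for the pair of stores, contradicting Proposition \ref{prop:merge}.

Fix $t>0$. Let $\delta_n$ be the largest value of $\rho$ among the orders of $Q_n$ in $(u_n,u_n+t]$ (zero if there are none), plus the time that $Y_n$ spends in $(-\infty,0]$ during this window. Then $\delta_n\to0$ in probability. The process $B(u_n+\cdot)-B(u_n)$ is a Brownian motion independent of the starting pair. By the Skorokhod representation theorem, we may assume that the starting pairs, these Brownian paths and $\delta_n$ converge almost surely.

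Let $Y$ be the store defined by the limiting Brownian path and the limit of $Y_n(u_n)$. Almost surely, $Y$ orders finitely often in $[0,t]$ and not at $t$. Also, the free path that reaches $0$ at an order time takes negative values arbitrarily soon afterwards. Until its first jump, $Y_n(u_n+\cdot)$ follows a free path, and by Gronwall's inequality these free paths converge uniformly to the free path from $Y(0)$. Suppose the first order time $\tau$ of $Y$ is less than $t$. Since $Y_n$ jumps only from levels that tend to $0$, it does not jump before $\tau-o(1)$. Since it spends time $o(1)$ below $0$, it must jump by $\tau+o(1)$. It then lands at $q+o(1)$. Repeating this argument at each order, and on the final interval without orders, gives $Y_n(u_n+t)\to Y(t)$.

The same argument applies to $Y^\star$. So $(Y_n,Y^\star)(u_n+t)$ converges in law to the pair of stores at time $t$ started from $\nu$. But the laws of $(Y_n,Y^\star)$ at $u_n+t$ and at $u_n$ differ by at most $2t/t_n$ in total variation. Hence $\nu$ is invariant.
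\end{proof}

\section{Proof of Theorem \ref{thm:rate}}
\label{sec:rate}

We construct a function of the two inventories that decreases on average between orders and does not increase at an order from $s^\star$ to $S^\star$. In this section, write $s,S$ for $s^\star,S^\star$, and put $\Delta=S-s$ and $T=\int_s^S\ell$. We measure a gap both in expected selling time and in quantity:
\[
\psi(z,z')=\frac1T\Big|\int_{z'}^z\ell(v)\dd v\Big|,\qquad r(z,z')=\frac{\abs{z-z'}}\Delta .
\]
Choose $\bar z>S$ with $\mu(\bar z)<\bar\mu$. By Lemma \ref{lem:ell},
\begin{equation}\label{eq:ellgap}
(\ell(z)-\ell(z'))^2\ge b\,j(z,z')\qquad\text{for }z\in\mathbb R,\ z'\in[s,\bar z].
\end{equation}
Choose $v_0\ge2$ so large that, if $z'\in[s,\bar z]$, $\psi(z,z')\ge v_0$ and $z>s-1$, then $r(z,z')>1$ and $\mu(z)-\mu(z')\ge(\bar\mu-\mu(\bar z))/2$. Let $f$ be a concave Lipschitz $C^2$ function on $[0,\infty)$ with $f(v)=v(1-v)$ on $[0,v_0]$. Define
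\[
\hat f(v)=f(v-\lfloor v\rfloor)-f(v),\qquad F_0=f(\psi)+\hat f(r).
\]
The function $\hat f$ is Lipschitz, vanishes on $[0,1]$, and has slope at least $2$ on $(1,\infty)$. The function $F_0$ is symmetric and Lipschitz.

\begin{proposition}\label{prop:F}
Under the hypotheses of Theorem \ref{thm:rate}, $F_0(S,z')\le F_0(s,z')$ for every $z'\in\mathbb R$. Between orders, the drift of $F_0(Z,Z^\star)$ is at most
\[
-b\,j(Z,Z^\star)1_{\{Z^\star\le\bar z\}}+C1_{\{Z\le s-1\}} .
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:F}]
If $z'\in[s,S]$, replacing $s$ by $S$ replaces $(\psi,r)$ by $(1-\psi,1-r)$ and leaves $F_0$ unchanged. For the other cases, let $\delta(v)=f(v)-f(v+1)=\hat f(v+1)-\hat f(v)$, which is nondecreasing. If $z'>S$, let $\psi,r$ be the values at $(S,z')$. As $\ell$ is nonincreasing, $\psi\le r$, and so
\[
F_0(s,z')-F_0(S,z')=\delta(r)-\delta(\psi)\ge0 .
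\]
If $z'<s$, let $\psi,r$ be the values at $(s,z')$. Now $\psi\ge r$, and $F_0(S,z')-F_0(s,z')=\delta(r)-\delta(\psi)\le0$.

Between orders, $Z-Z^\star$ keeps its sign. Since $\sigma$ is constant and $\mu$ is nondecreasing, $r$ decreases at rate $\abs{\mu(Z)-\mu(Z^\star)}/\Delta$. By \eqref{eq:K}, $\psi$ has no drift, and its quadratic variation grows at rate $\sigma^2(\ell(Z)-\ell(Z^\star))^2/T^2$. The drift of $F_0$ is therefore at most
\[
-\frac{\sigma^2}{T^2}(\ell(Z)-\ell(Z^\star))^21_{\{\psi<v_0\}}-\frac2\Delta\abs{\mu(Z)-\mu(Z^\star)}1_{\{r>1\}} .
\]
The claim follows from \eqref{eq:ellgap} and the choice of $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $\mathcal D\le1$, we may assume $\varepsilon=\mathcal C(x,Q)-\alpha^\star\le1$. We first extend the negative drift to high levels of $Z^\star$. Fix $k>\max(k_0,\bar z,0)$; no constant below depends on $k$. Let $\chi\in C^2$ vanish on $(-\infty,S]$, with a derivative that rises from $0$ to $1$ on $[S,\bar z]$ in a way independent of $k$, equals $1$ on $[\bar z,k]$, decreases to $0$ on $[k,k+1]$, and vanishes afterwards. Then
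\[
\tfrac12\sigma^2\chi''-\mu\chi'\le C1_{(-\infty,\bar z]}-\underline\mu1_{(\bar z,k]} .
\]
The process $j(Z,Z^\star)$ is nonincreasing between orders. So for a small fixed $\kappa>0$, the Lipschitz function $F(z,z')=F_0(z,z')+\kappa j(z,z')\chi(z')$ has drift at most
\begin{equation}\label{eq:Fdrift}
-b\,j(Z,Z^\star)1_{\{Z^\star\le k\}}+C1_{\{Z\le s-1\}} .
\end{equation}

Next consider the jumps, treating simultaneous orders of $Z$ and $Z^\star$ one after the other. An order of $Z^\star$ does not increase $F$, by Proposition \ref{prop:F}, symmetry, and $\chi(s)=\chi(S)=0$. For the orders of $Z$, note that
\[
F(S,z')\le F(s,z')\qquad\text{and}\qquad\abs{\partial_zF(z,z')}\le C(1+\abs z\wedge k).
\]
The first inequality uses $j(S,z')\le j(s,z')$ for $z'\ge S$. The second uses $\partial_zj=0$ for $\abs{z-z'}>1$. An order with $\rho\le1$ therefore increases $F$ by at most $C\rho$, and $\rho\le C\sqrt{R_k}$ by \eqref{eq:growth} and Lemma \ref{lem:regret}$(a)$. By the same lemma, an order with $\rho>1$ increases $F$ by at most
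\[
C\int_{z_1}^{z_2}(1+\abs z\wedge k)\dd z\le C(\xi+R_k)\le CR_k .
\]
Apply It\^o's formula to $F(Z,Z^\star)$, take expectations and divide by $t$. The terminal term vanishes in the limit by Lemma \ref{lem:regret}$(b)$. From \eqref{eq:Fdrift} and the Cauchy--Schwarz inequality,
\[
\limsup_{t\to\infty}\frac1t\E\int_0^tj(Z,Z^\star)1_{\{Z^\star\le k\}}\dd u
\le C\Big(\mathcal O(s-1)+\sqrt{\langle1\rangle\langle R_k\rangle}+\langle R_k\rangle\Big)\le C\sqrt\varepsilon .
\]
The fraction of time that $Z^\star$ spends above $k$ is at most $\alpha^\star/h(k)$. Letting $k\to\infty$ proves the upper bound.

For sharpness, let $Z$ follow the $(s+\eta,S+\eta)$ policy from $S+\eta$, with $\eta>0$ small. The order size is unchanged, so $\alpha(s+\eta,S+\eta)$ is a $C^2$ function of $\eta$ with its unique minimum at $0$. Thus $0<\varepsilon\le C\eta^2$. The mean cycle length $T_\eta=\int_{s+\eta}^{S+\eta}\ell$ satisfies $T-T_\eta\ge b\eta$, because $\ell(S)<\ell(s)$. Let $N$ and $N^\star$ count the orders, and put $H=Z-Z^\star-\Delta(N-N^\star)$. Then $H$ is absolutely continuous, with $\dot H=\mu(Z^\star)-\mu(Z)$. The renewal theorem gives
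\[
\lim_{t\to\infty}\abs{\E H(t)}/t=\Delta(1/T_\eta-1/T)\ge b\eta .
\]
On the other hand, $\sin^2(\pi H/\Delta)=\sin^2(\pi(Z-Z^\star)/\Delta)\le Cj(Z,Z^\star)$. Hence
\[
\frac{\abs{H(t)}}2-C\le\Big|\int_0^t\sin^2\Big(\frac{\pi H}\Delta\Big)\dot H\dd u\Big|\le C\int_0^tj(Z,Z^\star)\dd u .
\]
Therefore $\mathcal D\ge b\eta\ge b\sqrt\varepsilon$.
\end{proof}

\section{Concluding Remarks}
\label{sec:end}

Whether the demand noise determines the optimal inventory path depends on the costs only through the set of optimal pairs. If that set is a single point, the question is decided by resonance and the sign of $\Lambda$, and the borderline value $\Lambda=0$ falls on the side of uniqueness. When the path is unique, stores facing common shocks cannot keep their inventories staggered without a positive excess cost. Our quantitative bound is limited to constant volatility, and we have not determined the rate in the other cases covered by Theorem \ref{thm:main}.

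\appendix

\section{Proof of Lemma \ref{lem:ell}}

The value $\ell(z)$ is the average of $1/\mu$ under the positive density $p_z$. Thus $1/\bar\mu\le\ell(z)\le1/\mu(z)$, and the second inequality is strict exactly when $\mu(z)<\bar\mu$. The first assertion follows from $\frac12\sigma^2\ell'=\mu\ell-1$.

Let $\beta=(\sigma\ell)\circ\phi^{-1}$, which lies between two positive constants. By \eqref{eq:K}, $\beta'=2m\beta-2$. Differentiating gives
\[
\tfrac12(\log\beta)''-m(\log\beta)'=m'-\tfrac12(\beta'/\beta)^2 .
\]
Dynkin's formula for $X^q$ up to time $\tau$ yields
\[
\Lambda=\log\frac{\beta(q)}{\beta(0)}-\frac12\E\int_0^\tau\Big(\frac{\beta'}\beta\Big)^2(X^q(t))\dd t,
\]
which proves the inequality. (The last term is the analogue of the exponent in \cite{TT}, and the first is due to the order.) In a resonant model, $v(y)=\beta(y+q)-\beta(y)$ is a bounded solution of $v'=2mv$ on $[0,\infty)$. Since
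\[
\int_0^{\phi(z)}m=\int_{s^\star}^z\frac{\mu}{\sigma^2}+\frac12\log\frac{\sigma(z)}{\sigma(s^\star)}\to\infty\qquad\text{as }z\to\infty,
\]
we must have $v=0$. Hence $\beta(q)=\beta(0)$. \qed

\section{Proof of Lemma \ref{lem:small}}

We may assume that $r$ is small. Let $t_r=M^{-1}\log(1/r)$. By (E1), $\PP_y(\theta>t_r)\le Cr^\gamma$. The gap is at least $d(y)\ge r$ at time $0$ and after each order before $\theta$. So \eqref{eq:gap} gives $y_1\ge r^2$ on $\{\theta\le t_r\}$. It remains to bound the probability of
\[
A=\{\theta\le t_r,\ \abs{X(\theta)-q}\le r^{21}\}.
\]
Let $H=m(Y)-m(X)$ and $\vartheta=\inf\{t:\abs{H(t)}\ge r^2,\ Y(t)\ge2r^8\}$.

\emph{The case $\vartheta\ge\theta$.} Modulo $q$, we have $X(t)-Y(t)=\abs{y-q}+\int_0^tH$. The distance from $\abs{y-q}$ to $q\mathbb Z$ is $d(y)\ge r$, so $\abs{\int_0^\theta H}\ge r/2$ on $A$. On $A\cap\{\vartheta\ge\theta\}$, this gives
\[
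\frac r2\le r^2t_r+2M\int_0^{t_r}1_{\{Y(t)\le2r^8\}}\dd t .
\]
By (E3) and Markov's inequality, this event has probability at most $Cr^7(1+t_r)$.

\emph{The case $\vartheta<\theta$.} On $\{\vartheta<\infty\}$, let $T$ be the time that $Y$ takes to fall by $r^8$ after $\vartheta$, and let $\vartheta'=\vartheta+T$. The store $Y$ does not order in $(\vartheta,\vartheta']$, so $\vartheta<\theta$ implies $\vartheta'<\theta$.

Condition on $\mathcal F_\vartheta$. By (E2) and Doob's inequality, outside an event of probability $Cr$ we have $T\le r^{14}$, and $B$ moves by at most $r^6$ during $[\vartheta,\vartheta']$. Then $\abs{H-H(\vartheta)}\le Cr^6$ on this interval, and
\[
X(\vartheta')=X(\vartheta)-r^8+\int_\vartheta^{\vartheta'}H=X(\vartheta)-r^8+H(\vartheta)T+O(r^{20}).
\]
Since $\abs{H(\vartheta)}\ge r^2$, confining $X(\vartheta')$ to an interval of length $2r^{20}$ confines $T$ to one of length $Cr^{18}$. By (E2),
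\begin{equation}\label{eq:spread}
\PP_y\big(X(\vartheta')\in J\mid\mathcal F_\vartheta\big)\le Cr\qquad\text{for all intervals $J$ with }\abs J\le2r^{20}.
\end{equation}

Now condition also on $\hat B=B(\vartheta'+\cdot)-B(\vartheta')$. This process is independent of $\mathcal F_{\vartheta'}$, so \eqref{eq:spread} remains valid. The level $Y(\vartheta')=Y(\vartheta)-r^8$ is $\mathcal F_\vartheta$-measurable, so the conditioning fixes the whole path $Y(\vartheta'+\cdot)$. Take any of its order times $u\le t_r$. By \eqref{eq:gap}, the inequality $\abs{X(\vartheta'+u)-q}\le r^{21}$ confines $X(\vartheta')$ to an interval determined by $u$ and $\hat B$, of length at most $2r^{21}e^{Mt_r}=2r^{20}$. Summing \eqref{eq:spread} over these order times and using (E3), we get $\PP_y(A,\ \vartheta<\theta)\le Cr(1+t_r)$. \qed

\section{Proof of Lemma \ref{lem:step}}

Write $d=d(y)$. Lemma \ref{lem:small} and $d(y_1)\le q/2$ imply
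\begin{equation}\label{eq:L2}
\big(\E_y\abs{U(y_1)-U(y)}^2\big)^{1/2}\le C(1+\abs{\log d}).
\end{equation}
It therefore suffices to consider small $d$.

\emph{The mark is near $q$.} Let $t_d=(4M)^{-1}\log(1/d)$. Up to time $t_d$, the free paths from $y$ and $q$ are at most $d^{3/4}$ apart. By (E1), $\tau\le t_d$ outside an event of probability $Cd^\gamma$. In that case the first order is the epoch $\theta\le\tau$, the mark $y_1$ is the gap just before it, and $X^q(\theta)\le d^{3/4}$. By the strong Markov property and (E2), $\tau-\theta\le d^{1/2}$ outside a further event of probability $Cd^{1/2}$. Then \eqref{eq:gap} gives
\[
\abs{\log(y_1/d)-\zeta}\le Md^{3/4}t_d+Md^{1/2}\le Cd^{1/2},
\]
and so $U(y_1)-U(y)=-\zeta+\Lambda/2+O(d^{1/2})$.

\emph{The mark is near $0$.} By (E2), the lower store orders within time $d^{3/2}$, outside an event of probability $Cd^{1/4}$. This order is an epoch, and $y_1=q-d+O(d^{3/2})$. Hence $U(y_1)-U(y)=-\Lambda/2+O(d^{1/2})$.

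This proves both limits. In each case the main term of $U(y_1)-U(y)$ has mean $-\Lambda/2$, and it is square integrable by (E1). By \eqref{eq:L2} and the Cauchy--Schwarz inequality, the exceptional events contribute at most $Cd^{\gamma}(1+\abs{\log d})$ to the expected absolute error, for some $\gamma>0$. Decreasing $\gamma$ gives \eqref{eq:drift}. \qed

\section{Proof of Lemma \ref{lem:regret}}

For $A>0$, let $w_A=\mathcal K(h\wedge A)-\alpha^\star\ell$. This function is bounded and increases to $w$ as $A\to\infty$. We have $h(z)\ge b\abs z-C$, and the mass that $p_z$ gives to $[z,z+1]$ is bounded away from zero. Hence, uniformly in $A$,
\begin{equation}\label{eq:wA}
w_A(z)\ge b(\abs z\wedge A)-C,\qquad w(z)\ge b\abs z-C .
\end{equation}

$(a)$ Choose $a$ such that $w\ge1$ outside $[-a,a]$. For $k\ge1$, the integral $\int_{z_1}^{z_2}(w\wedge k)$ is always at least $\xi-C$, and it is at least $\xi$ if $[z_1,z_2]$ misses $[-a,a]$. So there is a compact interval $J\supset[s^\star-1,S^\star+1]$ such that the integral is at least $\xi/2$ unless $[z_1,z_2]\subset J$. Let $k_0=1\vee\max_Jw$. For $k\ge k_0$ and $[z_1,z_2]\subset J$,
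\[
R_k=\big(\alpha(z_1,z_2)-\alpha^\star\big)\int_{z_1}^{z_2}\ell\ \ge0 .
\]
Since $c(0+)>0$ and $w$ is bounded below, there is $\xi_0>0$ such that $R_k\ge b$ for $\xi\le\xi_0$. If $\xi\ge\xi_0$ and $[z_1,z_2]\not\subset J$, then $R_k\ge\xi/2$. The remaining orders with $\rho\ge\eta$ lie in the compact set $\{z_1,z_2\in J,\ \xi\ge\xi_0,\ \rho\ge\eta\}$. There $R_k$ is lower semicontinuous, independent of $k$, and positive because the minimizer is unique. This proves $(a)$.

$(b)$ Finite cost gives $\int_0^t\E\abs{Z(u)}\dd u=O(t)$. As $Q$ is nondecreasing, $Z(t)\le Z(u)+D(u)-D(t)$ for $u\ge t$, and the reverse inequality holds for $u\le t$. Averaging these over $[t,t+\sqrt t]$ and $[t-\sqrt t,t]$ gives $\E\abs{Z(t)}=O(\sqrt t)$. Since $Q=Z-x+D$, it follows that $\langle\xi\rangle\le\bar\mu$.

Let $V_A(z)=\int_0^zw_A$. It is Lipschitz and $C^2$, and \eqref{eq:K} gives $\frac12\sigma^2V_A''-\mu V_A'=\alpha^\star-h\wedge A$. By It\^o's formula,
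\begin{align*}
\E\sum_{\tau_n\le t}\Big[c(\xi_n)+\int_{Z(\tau_n-)}^{Z(\tau_n)}w_A\Big]
&=\E\Big[\int_0^t\big(h(Z(u))\wedge A\big)\dd u+\sum_{\tau_n\le t}c(\xi_n)\Big]\\
&\quad-\alpha^\star t+\E V_A(Z(t))-V_A(x).
\end{align*}
Fix $k$ and $\delta>0$. For large $A$, we have $w_A\ge(w\wedge k)-\delta$ on $\mathbb R$, by \eqref{eq:wA} outside a compact set and by Dini's theorem on it. Dividing by $t$ gives $\langle R_k\rangle\le\varepsilon+\delta\bar\mu$. Hence $\langle R_k\rangle\le\varepsilon$, and by $(a)$,
\begin{equation}\label{eq:bad}
\big\langle(1+\xi)1_{\{\rho\ge\eta\}}\big\rangle\le\varepsilon/b_\eta .
\end{equation}
An order with $\rho<(S^\star-s^\star)/2$ has $\xi>(S^\star-s^\star)/2$. So \eqref{eq:bad} and $\langle\xi\rangle\le\bar\mu$ give $\langle1\rangle\le C$.

Finally, apply Tanaka's formula to $(z-Z)^+$ and drop the nonnegative local time. This gives
\[
\underline\mu\,\mathcal O(z)\le\big\langle\xi\wedge(z-z_1)^+\big\rangle .
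\]
For $z=s^\star+\eta$, the function on the right is at most $2\eta+\xi1_{\{\rho\ge\eta\}}$. For $z=s^\star-1$, it is at most $\xi1_{\{\rho\ge1\}}$. The last two bounds now follow from \eqref{eq:bad}. \qed

\end{document}
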